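# A cubic sample-size barrier for ICA based on smoothly reweighted covariance matrices, and a pair of scatter matrices that avoids it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to arbitrarily small powers of the dimension, the best accuracy with which a regular pair of reweighted covariance matrices can separate $d$ independent sources from $n$ observations. The sources may be real or complex, and their moments of every order are uniformly bounded. The sample size is at least $d^2$ and polynomial in $d$. Regularity means that the weights are Lipschitz functions of accurately estimated Mahalanobis distances and that the two weightings do not nearly coincide. For every regular pair, all but a vanishing fraction of the outputs have an interference-to-signal ratio of at least about $\min\{d^3/n,(d^3/n)^{1/2}\}$. About $d^3$ observations are therefore necessary. The bound covers FOBI and the robust and symmetrized estimators of Ollila, Oja and Koivunen, provided that the average variance of the squared source moduli stays away from zero. FOBI attains it beyond $d^3$ observations when the kurtoses are evenly spread. We also give an explicit, non-robust pair of scatter matrices for which $d^{2+\varepsilon}$ observations suffice when the fourth cumulants are evenly spread and bounded away from zero. For $n\ge d^3$ its interference is at most about $d/n$.

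## 1. Introduction

In independent component analysis (ICA) one observes $n$ independent copies of

$$z=As,$$

where $A$ is an unknown non-singular $d\times d$ matrix and $s$ has independent components. The simplest estimator of $A^{-1}$ is FOBI (Cardoso, 1989), which jointly diagonalizes the covariance matrix and a fourth-moment matrix. Oja et al. (2006), for real data, and Ollila et al. (2008), for complex data, showed that many other pairs of generalized covariance matrices can be used. The latter authors call the method DOGMA. The same construction underlies invariant co-ordinate selection (Tyler et al., 2009).

Ollila et al. (2008) left the statistical comparison of different pairs open. They were surprised to find that three of their estimators performed almost exactly like FOBI in simulations. The underlying question is how much can be gained by choosing the pair well.

For fixed $d$ and a given pair, limiting distributions are known (Ilmonen et al., 2010; Ilmonen, 2013). The limiting variances of FOBI contain a sum over all the sources, divided by a squared difference of kurtoses (Miettinen et al., 2015). This suggests an error of order $d^3/n$, but gives no bound over the choice of weights or for growing $d$.

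For growing $d$, a FOBI-type matrix finds a single non-Gaussian direction from about $d^2$ observations (Hopkins et al., 2016; Mao and Wein, 2021). For real sources with non-zero kurtoses and more than eight moments, Auddy and Yuan (2025) showed that the minimax squared error is of order $d/n$. They attained it by an iterative algorithm from about $d^2$ observations. Vempala and Xiao (2015) discussed the cost of small eigenvalue gaps. The closest lower bound is that of Bi et al. (2026). For Gaussian sources with changing variances, they show that diagonalizing one linear combination of covariance matrices gives a first-order mean error of order at least $d^2/n$.

In this paper we prove a lower bound for all regular reweighted pairs, as defined in Section 4.1. It holds for sources with bounded moments, for $n\ge d^2$ polynomial in $d$, and for all but a vanishing fraction of the outputs. Above $d^3$ observations, the interference is at least about $d^3/n$. Below $d^3$, by any power of $d$, no source contributes more than a vanishing share of a typical output. Since FOBI attains the rate $d^3/n$ for evenly spread kurtoses, regular reweighting cannot then improve on it by any power of $d$.

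The barrier does not come from using only two matrices. We construct two scatter matrices, given by explicit averages and requiring no iteration, that reduce the sample size to $d^{2+\varepsilon}$ for evenly spread cumulants bounded away from zero.

Section 2 collects notation and tools, and Section 3 states the model. The two kinds of matrices are defined in Section 4. Section 5 contains the results, Section 6 an example, and Section 7 the conclusions. Proofs are given in the Appendix.

## 2. Random vectors of growing dimension: Preliminaries

All limits are taken as $d\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm, $r\ge2$. The symbol $\lesssim$ hides a factor that does not depend on $d$ or $n$.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(d^{-D})$ for every $D$. We write $U\prec V$ if, for every $\varepsilon>0$, $|U|\le d^{\varepsilon}V$ w.h.p. This is the case if $\|U\|_r\lesssim V$ for every $r$. Polynomially many such bounds can be combined by a union bound.

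We use three standard facts.

**F1** (Bai and Silverstein, 2010, Lemma B.26). Let $\xi$, of any length, have independent components with zero mean, unit variance and uniformly bounded moments of each order. Then $\|\xi^HB\xi-\operatorname{tr}B\|_r\lesssim\|B\|_F$ for every matrix $B$. Hence $\|u^H\xi\|_r\lesssim\|u\|$. By duality, every real random variable $f$ satisfies

$$\|E[f(\xi\xi^H-I)]\|_F+\|E[f\xi]\|\lesssim \operatorname{sd}(f).\tag{1}$$

**F2** (Burkholder's inequality). Martingale differences in a Hilbert space satisfy $\|\sum_t\xi_t\|_r\lesssim(\sum_t\|\xi_t\|_r^2)^{1/2}$. By repeated application, averaging a completely degenerate kernel of $j$ arguments over samples of size of order $n$ reduces its $L^r$ norm by a factor $O(n^{-j/2})$.

**F3.** Let $(f_t,\xi_t)$ be i.i.d. in $\mathbb R\times\mathbb C^m$, with $\|f\|_r\lesssim1$ and $\|u^H\xi\|_r\lesssim\|u\|$ for all $r$ and $u$. If $m\le n\le d^{O(1)}$, then

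$$\Big\|\frac1n\sum_tf_t\xi_t\xi_t^H-E[f\xi\xi^H]\Big\|\prec\sqrt{m/n}.$$

This is the matrix Bernstein inequality (Tropp, 2012) after truncating $|f|\|\xi\|^2$ at $d^\varepsilon m$. The variance of a summand is $O(m)$ by Hölder's inequality.

## 3. Complex-valued ICA model

The following is assumed throughout.

**S:** The sources are independent, $E s_i=0$, $E|s_i|^2=1$, and $E|s_i|^r\le c_r$ for every $r$, where $c_r$ does not depend on $i$ or $d$.

Neither circularity nor symmetry is required, so real sources are included. As in Ollila et al. (2008), the data are taken to be centered. The fourth cumulant of $s_i$ is

$$\kappa_i=E|s_i|^4-2-|Es_i^2|^2.$$

Numbers are *$\delta$-separated* if any two differ by at least $\delta$. For $d$ bounded numbers this forces $\delta\lesssim1/d$. We call them *evenly spread* if $\delta\asymp1/d$.

Let $\hat C_1>0$ and $\hat C_2$ be hermitian. Their DOGMA estimator has rows $b_a^H$, where $b_1,\dots,b_d$ are $\hat C_1$-orthonormal solutions of $\hat C_2b=\lambda\hat C_1b$. The $a$th output is $g_a^Hs$, where $g_a=A^Hb_a$. Its interference-to-signal ratio is

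$$\operatorname{ISR}(g_a)=\min_i\frac{\sum_{j\ne i}|g_{aj}|^2}{|g_{ai}|^2}.$$

An estimator *separates all sources at level $u$* if its rows can be ordered so that $\sum_{j\ne i}|g_{ij}|^2/|g_{ii}|^2\prec u$ for every $i$.

## 4. Generalized covariance matrices

### 4.1. Reweighted covariance matrices

A lower bound must restrict the pair, because any estimator $\hat W$ diagonalizes the artificial pair $\hat W^{-1}\hat W^{-H}$ and $\hat W^{-1}\operatorname{diag}(1,\dots,d)\hat W^{-H}$.

**Definition 1.** A *reweighted pair* has the form

$$\hat C_m=\operatorname{ave}\big[w_m(u^H\hat S_m^{-1}u)\,uu^H\big],\qquad m=1,2,\tag{2}$$

where $w_m$ is a real function and $\hat S_m>0$ is a *pilot* matrix. For each $m$, the average runs either over the units $u=z_t$ (the plain case) or over the units $u=(z_t-z_{t'})/\sqrt2$, $t\ne t'$ (the symmetrized case).

One-step estimators use the sample covariance matrix as pilot, and $M$-estimators have $\hat S_m=\hat C_m$. Using a weighted spatial scatter matrix of the whitened data amounts to taking $\hat S_2=\hat C_1$.

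Write a unit as $u=Ax$, so that $x=s$ or $x=(s-s')/\sqrt2$ for an independent copy $s'$.

**Definition 2.** The pair (2) is *regular* if there are deterministic hermitian matrices $\Delta_m$, with $\|\Delta_m\|\lesssim1$, such that the following hold.

- **W1:** $B_m=A^H\hat S_m^{-1}A-\Delta_m$ satisfies $\|B_m\|_F+|\operatorname{tr}B_m|\prec d/\sqrt n$.
- **W2:** After scaling so that $Ew_m(x^H\Delta_mx)=1$, both weights have Lipschitz constant at most $\ell$, where $1/d\le\ell\lesssim d^{-1/2}$. Moreover, $w_1$ lies between two positive constants.
- **W3:** With $\bar w_m(s)=E[w_m(x^H\Delta_mx)\mid s]$, the number $\gamma=\operatorname{sd}(\bar w_2-\bar w_1)$ satisfies $\ell\sqrt d\prec\gamma$.

The weights may depend on $d$, $n$ and the source distributions. Together with the $\Delta_m$, they may also be selected in any data-dependent way from a deterministic list of polynomial length on which W2 and W3 hold uniformly.

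W1 asks for the accuracy of the sample covariance matrix. Squared distances fluctuate by at most about $\sqrt d$, so W2 lets the weights change by a constant factor across the bulk of the data. W3 says that the two weightings differ about as much as their slopes allow.

The estimators studied by Ollila et al. (2008) are listed in Table 1.

**Table 1**

| Estimator | First matrix | Second matrix |
|---|---|---|
| E1 (FOBI) | covariance | kurtosis matrix, $w(\rho)=\rho$ |
| E2 | covariance | sign covariance, $w(\rho)=1/\rho$ |
| E3 | covariance | symmetrized sign covariance |
| E4 | covariance | symmetrized Tyler's $M$-estimator |
| E5 | Tyler's $M$-estimator | Huber's $M$-estimator |
| E6 | Tyler's $M$-estimator | symmetrized Huber's $M$-estimator |

Tyler's weight is $d/\rho$ and Huber's is $\beta^{-1}\min(1,c^2/\rho)$. Here $c^2$ is the $0.9$-quantile of the squared norm $R$ of a standard circular normal vector, and $\beta d=E\min(R,c^2)$.

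### 4.2. Cumulant chain matrices

From four independent copies of a centered vector $z$, form

$$X=\tfrac12\big[(z_1-z_2)(z_1-z_2)^H-(z_3-z_4)(z_3-z_4)^H\big].$$

Define $Y$ in the same way, with $z_1+z_2$ and $z_3+z_4$ in place of the differences.

**Definition 3.** Let $G$ be the inverse covariance matrix of $z$, and let $(X_m,Y_m)$ be independent copies of $(X,Y)$. The *chain matrix* of order $p$ is

$$K_p=E\Big[X_1GY_p\prod_{m=1}^{p-1}\operatorname{tr}(Y_mGX_{m+1}G)\Big].\tag{3}$$

**Lemma 1.** *$K_p$ is hermitian and satisfies $K_p(Az)=AK_p(z)A^H$. It is positive semidefinite for even $p$, and $K_p(s)=\operatorname{diag}(\kappa_1^p,\dots,\kappa_d^p)$.*

For whitened data, $K_p$ is a partial trace of the $p$th power of the cumulant operator of Cardoso (1990). In particular, $K_1$ is the cumulant form of the FOBI matrix, and $K_2$ is the matrix of the higher-order eigenvalue decomposition of De Lathauwer et al. (1994).

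We use the pair $(K_p,K_{p+1})$ for a fixed even $p$. Where $K_p>0$, adding a multiple of it makes $K_{p+1}$ positive definite without changing the eigenvectors. In this sense both are scatter matrices with the IC-property of Ollila et al. (2008): they are diagonal when the components are independent.

**Algorithm.**

(a) Split the sample into equal blocks $0,1,\dots,p+1$. Let $G$ be the inverse of the sample covariance matrix of block $0$.

(b) Cut the other blocks into quadruples, and compute $(X,Y)$ for each quadruple.

(c) For $q=p,p+1$, average the kernel of $K_q$ in (3) over all choices of its first pair from block $1$, its last pair from block $2$, and its interior pairs from blocks $3,\dots,q$, respectively. Let $\hat K_q$ be the hermitian part of this average.

(d) Compute the DOGMA estimator with $\hat C_1=\hat K_p$ and $\hat C_2=\hat K_{p+1}$.

Step (c) amounts to multiplying $d^2\times d^2$ matrices, so the cost is $O(nd^4+pd^6)$. The estimator is ICA-equivariant.

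## 5. Accuracy of ICA based on a pair of matrices

### 5.1. FOBI method

**Theorem 1.** *Assume S, and let the moments $E|s_i|^4$ be $\delta$-separated. If $n\ge d^{1+\varepsilon}\delta^{-2}$ for a fixed $\varepsilon>0$, then FOBI separates all sources at level $d/(n\delta^2)$. For evenly spread fourth moments the level is $d^3/n$.*

### 5.2. Reweighted pairs

The next theorem is the main result. It makes no assumption on how the kurtoses, or the eigenvalues of the pair, are arranged.

**Theorem 2.** *Assume S and $d^2\le n\le d^{C}$ for a fixed $C$. Fix $0<\varepsilon<1/4$. For every regular reweighted pair, w.h.p. all but at most $5d^{1-\varepsilon}$ outputs satisfy*

$$\operatorname{ISR}(g_a)\ \ge\ d^{-8\varepsilon}\min\Big\{\frac{d^3}{n},\Big(\frac{d^3}{n}\Big)^{1/2}\Big\}.$$

**Corollary 1.** *Assume S, $d^2\le n\le d^C$ and $\sum_i\operatorname{var}|s_i|^2\gtrsim d$. Then the conclusion of Theorem 2 holds for each of E1–E6.*

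**Remark 1.** The exponent three arises as follows. By (1), a weight difference with standard deviation $\gamma$ changes the population matrix by $O(\gamma)$ in Frobenius norm. Most of the $d$ eigenvalues thus lie in an interval of length about $\gamma d^{-1/2}$, and their spacing is at most about $\gamma d^{-3/2}$. The same weights put noise of size $\gamma n^{-1/2}$ into each entry. The factor $\gamma$ cancels, and the noise exceeds the spacing unless $n\gtrsim d^3$.

**Remark 2.** Exceptional outputs must be allowed. A source with an isolated eigenvalue can be extracted from fewer observations, as in Mao and Wein (2021).

### 5.3. Chain pairs

**Theorem 3.** *Assume S. Let the $\kappa_i$ be $\delta$-separated, with $|\kappa_i|\gtrsim1$. Fix an even $p\ge2$ and $\varepsilon>0$, and suppose that*

$$n\ge d^{\varepsilon}\delta^{-2}\qquad\text{and}\qquad n^p\ge d^{2p-1+\varepsilon}\delta^{-2}.$$

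*Then $\hat K_p>0$ w.h.p., and the estimator of Section 4.2 separates all sources at level*

$$\frac dn+\frac1{\delta^2}\Big(\frac{d^2}{n^2}+\frac{d^{2p-1}}{n^p}\Big).$$

**Corollary 2.** *Assume S, and let the $\kappa_i$ be evenly spread and bounded away from zero. If $n\ge d^{2+1/p+\varepsilon}$, the chain pair separates all sources with interference tending to zero. If $p\ge4$ and $n\ge d^3$, it does so at level $d/n$.*

This follows by putting $\delta\asymp1/d$ in Theorem 3.

**Remark 3.** The leading term $d/n$ contains no eigenvalue gap. The two matrices share their end blocks, so their first-order off-diagonal errors amount to the same change of basis. Such an error is not amplified by close eigenvalues. The order $d/n$ is that of the minimax bound of Auddy and Yuan (2025) for real sources.

## 6. Communications example

Consider $d$ intermittent transmitters. The $i$th is active with probability $\pi_i=(3+i/d)^{-1}$, and then emits a signal with modulus $\pi_i^{-1/2}$ and uniform phase. These sources are bounded and circular, with $\kappa_i=1+i/d$, so all the results above apply. Table 2 gives the resulting bounds, up to arbitrarily small powers of $d$.

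**Table 2**

| $n$ | ISR of E1–E6, most outputs | ISR of the chain pair ($p=4$), all outputs |
|---|---|---|
| $d^{5/2}$ | at least $d^{1/4}$ | at most $d^{-1}$ |
| $d^3$ | at least $1$ | at most $d^{-2}$ |
| $d^4$ | at least $d^{-1}$ | at most $d^{-3}$ |

## 7. Conclusions and open questions

For sources with bounded moments, regular reweighting does not overcome the rate $d^3/n$. Symmetrizing the matrices or passing to Tyler's or Huber's $M$-estimator does not help. The chain pair shows that a single generalized eigendecomposition can nevertheless come arbitrarily close to the exponent two of iterative methods.

Theorem 2 does not cover hard rejection weights, pairs that violate W3, sources with infinite moments, or $n<d^2$. The chain matrices are not robust. Whether an equally explicit robust pair can match Theorem 3 remains open.

## Appendix. Proofs

The vectors $g_a$ are the eigenvectors of the pair $A^{-1}\hat C_mA^{-H}$. After the proof of Lemma 1 we therefore take $A=I$. From then on $s_t$ denotes the $t$th source vector, with components $s_{it}$.

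**Proof of Lemma 1.** Equivariance is immediate from (3), so let $G=I$. The vectors $z_1-z_2$ and $z_1+z_2$ have zero cross-covariance and zero cross-pseudo-covariance. Expanding fourth moments in cumulants gives

$$E[X\operatorname{tr}(YB)]_{ab}=\sum_{k,l}\operatorname{cum}(z_a,\bar z_b,\bar z_k,z_l)B_{kl}.$$

This defines a self-adjoint operator on hermitian matrices. If its eigenvalues and orthonormal eigenmatrices are $\mu_k$ and $B_k$, then $E[X\otimes Y]=\sum_k\mu_kB_k\otimes B_k$. Hence $K_p=\sum_k\mu_k^pB_k^2$. For $z=s$,

$$E[X\otimes Y]=\sum_i\kappa_i\,e_ie_i^T\otimes e_ie_i^T,\tag{A.1}$$

which gives the last claim. □

**Lemma 2.** *Let $C_1,C_2$ be hermitian with bounded diagonals, the diagonal of $C_1$ being bounded below by a positive constant. Suppose that the ratios $\lambda_i=[C_2]_{ii}/[C_1]_{ii}$ are $\delta$-separated. Suppose also that all off-diagonal entries have modulus at most $\nu$, where $\nu\delta^{-1}\log d\to0$. Then, for large $d$, $C_1>0$ and the eigenvectors can be ordered so that*

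$$\sum_j|g_{ij}|\le2|g_{ii}|,\qquad \sum_{j\ne i}|g_{ij}|^2\lesssim(\nu/\delta)^2|g_{ii}|^2.$$

**Proof.** Since $\delta\lesssim1/d$, we have $d\nu\to0$. Thus $C_1$ is positive definite and well conditioned, and the eigenvalues of the pair are bounded.

If $C_2g=\lambda C_1g$, the $j$th equation gives $|\lambda-\lambda_j||g_j|\lesssim\nu\sum_k|g_k|$. Let $\lambda_i$ be the ratio nearest to $\lambda$. Then

$$\sum_{j\ne i}|\lambda-\lambda_j|^{-1}\lesssim\delta^{-1}\log d,\qquad\sum_{j\ne i}|\lambda-\lambda_j|^{-2}\lesssim\delta^{-2},$$

and both bounds follow. Two $C_1$-orthogonal vectors cannot both be nearly parallel to the same $e_i$, so different eigenvectors give different $i$. □

We record some bounds for the sample covariance matrix $\hat C=I+F$ and its inverse $G$. By F1 and F2, $F_{ij}\prec n^{-1/2}$ and $\operatorname{tr}F\prec\sqrt{d/n}$. In the settings of all three theorems $n\ge d^2$, and $\|F\|=o(1)$ w.h.p., either by F3 or because $\|F\|_F\prec d/\sqrt n$. The identity $G-I=-F+FGF$ gives

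$$[G-I]_{ij}\prec n^{-1/2},\qquad \operatorname{tr}(G-I)\prec\sqrt{d/n}+d^2/n.\tag{A.2}$$

**Proof of Theorem 1.** Here $n\gtrsim d^{3+\varepsilon}$. Subtracting $d\hat C$ from the second matrix leaves the eigenvectors unchanged and gives

$$\frac1n\sum_t(\|s_t\|^2-d)s_ts_t^H+\frac1n\sum_t\big(s_t^H(G-I)s_t\big)s_ts_t^H.$$

The first sum has mean $\operatorname{diag}(E|s_i|^4-1)$, and its entries deviate from their means by $\prec\sqrt{d/n}$.

Entry $(a,c)$ of the second sum is $\operatorname{tr}[(G-I)T]$, where $T=n^{-1}\sum_ts_{at}\bar s_{ct}s_ts_t^H$. The matrix $ET-\mathbf 1_{\{a=c\}}I$ has at most two non-zero entries, both bounded, and $\|T-ET\|_F\prec d/\sqrt n$. By (A.2), the entry is $\prec\sqrt{d/n}+d^2/n\lesssim\sqrt{d/n}$.

The diagonal ratios are therefore $\delta/2$-separated w.h.p., and Lemma 2 applies with $\nu\prec\sqrt{d/n}$. □

The next three lemmas are stated under the assumptions of Theorem 2. For either kind of unit, F3 gives

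$$\|\operatorname{ave}[xx^H]-I\|\prec\sqrt{d/n}.\tag{A.3}$$

In the symmetrized case we use that the average is the mean-centered sample covariance matrix, and that the squared norm of the sample mean is $\prec d/n$.

**Lemma 3.** *Simultaneously for all hermitian $B$ and all real functions $f$ of the units,*

$$\operatorname{ave}(x^HBx-\operatorname{tr}B)^2\prec\|B\|_F^2,\qquad \|\operatorname{ave}[f\,(xx^H-I)]\|_F^2\prec\operatorname{ave}f^2.$$

**Proof.** The second bound is the dual of the first. For plain units, the first follows from F1 and from F3 with $\xi=\operatorname{vec}(ss^H-I)$ and $m=d^2$. For symmetrized units, $x^HBx-\operatorname{tr}B$ is the mean of two plain terms minus $\operatorname{Re}(s_t^HBs_{t'})$. Finally, $\operatorname{ave}|s_t^HBs_{t'}|^2\le2\|\hat C\|^2\|B\|_F^2$. □

Put

$$\Xi(f)=\frac1n\sum_tf(s_t)s_ts_t^H-E[f(s)ss^H],\qquad\psi=\bar w_2-\bar w_1,\qquad\sigma=\gamma/\sqrt n.$$

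By F1 and W2,

$$\|w_m(x^H\Delta_mx)-1\|_r\lesssim\ell\sqrt d.\tag{A.4}$$

**Lemma 4.** *We have $\hat C_m=D_m+\Xi(\bar w_m)+\tau_mI+P_m$, where $D_m$ is deterministic and hermitian, $\tau_m$ is real, and*

$$\|D_m-I\|_F\lesssim\ell\sqrt d,\qquad|\tau_m|+\|P_m\|_F\prec\ell d/\sqrt n.$$

**Proof.** Drop the index $m$, and put $\rho=x^H\Delta x$ and $D=E[w(\rho)xx^H]$. The bound on $D$ follows from (1) and (A.4).

Let $f=w(x^H\hat S^{-1}x)-w(\rho)$. By W1, W2 and Lemma 3, $(\operatorname{ave}f^2)^{1/2}\prec\ell d/\sqrt n$. By Lemma 3 again, $\operatorname{ave}[fxx^H]$ has the form $\tau I+P$ with the stated bound. This settles the plain case.

In the symmetrized case, $\operatorname{ave}[w(\rho)xx^H]$ is the average over ordered pairs of the kernel $w(\rho)(ss^H-ss'^H)$. Its two conditional means are

$$\bar w(s)ss^H-s\,v(s)^H\qquad\text{and}\qquad\bar w(s')I+M(s')-v(s')s'^H,$$

where

$$v(s)=E[w(\rho)s'\mid s],\qquad M(s')=E[w(\rho)(ss^H-I)\mid s'].$$

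By (1), applied conditionally, and (A.4), the $L^r$ norms of $\|v\|$ and $\|M\|_F$ are $O(\ell\sqrt d)$.

Now apply F2 to the Hoeffding decomposition. The term $\bar w(s)ss^H$ yields $\Xi(\bar w)$. The term $\bar w(s')I$ contributes $\prec\ell\sqrt{d/n}$ to $\tau$. The remaining linear terms have Frobenius norm $\prec\ell d/\sqrt n$. The degenerate part has Frobenius norm $\prec d/n\le\ell d/\sqrt n$. □

The next lemma adapts the row-deletion argument for eigenvector delocalization of Erdős et al. (2009) and Tao and Vu (2011). It applies to approximate eigenvectors, which allows for the errors $P_m$. Put $L=d^\varepsilon$.

**Lemma 5.** *Let $H=D+\Xi(\psi)$, with $D$ deterministic and hermitian. Let $\eta\ge L\sigma$ and $k\gtrsim L^3$ be deterministic. The following holds w.h.p. If $H$ has at least $k$ eigenvalues in $[-\eta,\eta]$, then every $g\ne0$ with $\|Hg\|\lesssim L\sigma\|g\|$ satisfies*

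$$\operatorname{ISR}(g)\gtrsim\sigma^2k/\eta^2.$$

**Proof.** Fix $i$. Let $y$ be $s$ without its $i$th component, and put $\psi'=E[\psi\mid y]$. Resampling $s_i$ changes $x^H\Delta_mx$ by a variable with bounded moments, so $\|\psi-\psi'\|_r\lesssim\ell$. By F3 and W3, the matrix $H'=D+\Xi(\psi')$ satisfies

$$\|H-H'\|\prec\ell\sqrt{d/n}\prec\sigma.$$

Also $E\psi'^2=\gamma^2(1-o(1))$.

Let $H^\circ$ be $H'$ without its $i$th row and column. It depends only on the $y_t$. The $i$th column of $H'$, without its diagonal entry, is

$$h=h_0+Z\xi.$$

Here $h_0$ is deterministic, $Z$ has columns $\psi'(y_t)y_t/n$, and $\xi=(\bar s_{it})_{t\le n}$ is independent of the $y_t$.

Take the spectral subspace of $H^\circ$ for $[-2\eta,2\eta]$ and intersect it with $h_0^\perp$. Let $\Pi$ be the orthogonal projector onto this intersection, and let $j$ be its rank. Both depend only on the $y_t$. If $H$ has $k$ eigenvalues in $[-\eta,\eta]$, Weyl's inequality and interlacing give $j\ge k-2$.

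By (1), F3, (A.4) and W3,

$$ZZ^H=\sigma^2\big[(1-o(1))I+R_1+R_2\big],\qquad\|R_1\|_F\prec1,\quad\|R_2\|\prec\sqrt{d/n}.$$

Conditionally on the $y_t$, the variable $\|\Pi h\|^2=\xi^HZ^H\Pi Z\xi$ has mean $\operatorname{tr}(\Pi ZZ^H)$. By F1, it deviates from this mean by $\prec\sigma^2\sqrt j$. Also $\operatorname{tr}(\Pi R_1)\prec\sqrt j$. Hence, w.h.p., $j\ge k-2$ implies $\|\Pi h\|\ge\sigma\sqrt k/2$.

Let $g^\circ$ be $g$ without its $i$th component. The corresponding part of $H'g$ is $H^\circ g^\circ+hg_i$. Applying $\Pi$ to it gives

$$\tfrac12\sigma\sqrt k\,|g_i|\le2\eta\|g^\circ\|+O(L\sigma)(|g_i|+\|g^\circ\|).$$

Since $\sqrt k/L\to\infty$, it follows that $\sigma\sqrt k|g_i|\lesssim\eta\|g^\circ\|$. A union bound over $i$ completes the proof. □

**Proof of Theorem 2.** The estimates involving the weights hold simultaneously over a polynomial list, so data-dependent selection causes no difficulty. Put $\theta=(n/d^3)^{1/2}$.

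*Step 1: approximate eigenvectors.* By W2 and (A.3), the eigenvalues of $\hat C_1$ lie between two positive constants. Thus $\|g_a\|\asymp1$, and $\sum_ag_ag_a^H=\hat C_1^{-1}$ is bounded. Write the eigenvalue equation as $(\hat C_2-\hat C_1)g_a=\mu_a\hat C_1g_a$. Lemma 4, F3, W3 and $n\ge d^2$ give

$$\|\hat C_2-\hat C_1\|_F\prec\gamma,\qquad\|\hat C_1-D_1\|\prec\sqrt{d/n},\qquad|\tau_m|+\|P_m\|_F\prec\sigma\sqrt d.$$

In particular, $\sum_a\mu_a^2\prec\gamma^2=d(\sigma\theta d)^2$. Define

$$H(\tau,\mu)=D_2-D_1+\tau I-\mu D_1+\Xi(\psi).$$

With $\tau=\tau_2-\tau_1$,

$$H(\tau,\mu_a)g_a=(P_1-P_2)g_a+\mu_a(\hat C_1-D_1)g_a.$$

Therefore $\sum_a\|H(\tau,\mu_a)g_a\|^2\prec d\sigma^2$. Call $a$ *good* if

$$|\mu_a|\le L\sigma\theta d\qquad\text{and}\qquad\|H(\tau,\mu_a)g_a\|\le L\sigma.$$

W.h.p., at most $2d/L$ indices are not good.

*Step 2: crowding.* Put

$$\zeta=L\sigma(1+L^4\theta),\qquad k=\frac{1+L^4\theta}{L\theta}.$$

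Since $\theta\ge d^{-1/2}$ and $\varepsilon<1/4$, we have $L^3\le k\le d/L$ for large $d$. Cover $[-L\sigma\theta d,L\sigma\theta d]$ by at most $2d/(Lk)+1$ disjoint intervals of length $\zeta$. Discard the good indices whose interval contains $\mu_b$ for fewer than $k$ good indices $b$. At most $3d/L$ indices are discarded.

*Step 3: the remaining outputs.* Let $a$ be a remaining good index. Round $\tau$ and $\mu_a$ to multiples of $\sigma$, and let $H$ be the resulting matrix. It belongs to a fixed family of polynomially many matrices of the form in Lemma 5, so that lemma holds for all of them at once.

We have $\|Hg_a\|\lesssim L\sigma$. For at least $k$ indices $b$ we have $\|Hg_b\|\le\eta\|g_b\|/2$, where $\eta$ is a large constant multiple of $\zeta$. Let $\Pi_H$ be the spectral projector of $H$ for $[-\eta,\eta]$. For these indices, $\|\Pi_Hg_b\|^2\ge\frac34\|g_b\|^2$. Since $\sum_bg_bg_b^H$ is bounded, summation gives $\operatorname{rank}\Pi_H\gtrsim k$.

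Lemma 5 now yields

$$\operatorname{ISR}(g_a)^{-1}\lesssim\frac{\zeta^2}{\sigma^2k}=L^3\theta(1+L^4\theta).$$

For large $d$ this gives $\operatorname{ISR}(g_a)^{-1}\le L^8\max(\theta,\theta^2)$. □

**Proof of Corollary 1.** We verify W1–W3. W.h.p., every unit has $\|x\|^2=d(1+o(1))$. The pilots below are $I+o(1)$ in operator norm, so the weights may be held constant outside $[d/2,2d]$. Up to scalar factors they are then $1$, $\rho/d$, or

$$w_y(\rho)=\min(1,y/\rho),\qquad d/2\le y\le2d.$$

The choice $y=d/2$ gives the sign and Tyler weights. Thus W2 holds with $\ell\asymp1/d$. For the covariance pilot, W1 follows from (A.2) with $\Delta=I$.

*Existence of the $M$-estimators.* Let $\mathcal V$ be the compact convex set of hermitian $V$ with

$$\operatorname{tr}V=d,\qquad\|V-I\|\le1/4,\qquad\|V-I\|_F\le d^{1/4},$$

and put $\rho_V=x^HV^{-1}x$. For Tyler's estimator let $y(V)=d/2$. For Huber's, define $y=y(V)$ by

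$$\operatorname{ave}\min(\rho_V/y,1)=\beta d/c^2.\tag{A.5}$$

By the central limit theorem, $1-\beta d/c^2\asymp d^{-1/2}$. Hence (A.5) has a unique solution, which lies in $[d/2,2d]$ and is continuous in $V$.

Let $\Phi(V)$ be $\operatorname{ave}[w_{y(V)}(\rho_V)xx^H]$, rescaled to trace $d$. On $\mathcal V$ we have $|\operatorname{tr}V^{-1}-d|\lesssim\|V-I\|_F^2\le\sqrt d$. By the first part of Lemma 3, the weights differ from $w_{y(V)}(d)$ by $\prec d^{-1/2}$ in root mean square. The second part and (A.3) give

$$\|\Phi(V)-I\|\prec d^{-1/2},\qquad\|\Phi(V)-I\|_F\prec1,$$

uniformly on $\mathcal V$. Brouwer's theorem provides a fixed point $V$. Taking the trace against $V^{-1}$ shows that $V$ solves Tyler's equation or, by (A.5), that $y(V)V/c^2$ solves Huber's.

*Uniqueness.* We follow Maronna (1976). Suppose that two solutions are not proportional. We may order them and choose coordinates so that the first is $I$ and the second has largest eigenvalue $\lambda>1$, with eigenspace $U$. The corresponding distances satisfy $w(\rho')\le\lambda w(\rho)$, with equality only if $x\in U$. Subtract $\lambda$ times the first equation from the second, and take the trace against the projector onto $U$. This shows that every unit lies in $U$ or in $U^\perp$.

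Apply this when one solution is proportional to $V$. There is then an orthogonal projector $\Pi$ of rank $1\le j\le d/2$ such that $B=V^{-1/2}\Pi V^{-1/2}$ satisfies $x^HBx\in\{0,\rho_V\}$ for every unit. The average of $x^HBx$ is $j(1+o(1))$, so its empirical variance is $\gtrsim dj$. This contradicts Lemma 3, because $\|B\|_F^2\asymp j$.

*Condition W1.* Round $y(V)$ to a point $y$ of a grid in $[d/2,2d]$ with mesh $1/n$. Consider the population version of $\Phi$ with this $y$ held fixed. By (1) and Brouwer's theorem, it has a fixed point $V_y$ with $\|V_y-I\|_F\lesssim d^{-1/2}$. Put $\Delta=V_y^{-1}$.

By the proof of Lemma 4 and F3, $\operatorname{ave}[w_y(\rho_{V_y})xx^H]$ differs from its mean by $\prec d/\sqrt n$ in Frobenius norm. By Lemma 3, replacing its weights by $w_{y(V)}(\rho_V)$ adds $\tau I+P$, where

$$|\tau|+\|P\|_F\prec d^{-1/2}\|V-V_y\|_F+1/n.$$

Rescaling to trace $d$ gives $\|V-V_y\|_F\prec d/\sqrt n+d^{-1/2}\|V-V_y\|_F$. Hence $\|V-V_y\|_F\prec d/\sqrt n$, and the same bound holds for $\|V^{-1}-\Delta\|_F$. Since $\operatorname{tr}(V-V_y)=0$,

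$$\operatorname{tr}(V^{-1}-\Delta)=\operatorname{tr}\big[(V_y-V)(\Delta V^{-1}-I)\big]\prec d/\sqrt n.$$

Up to scale, the estimator has exactly the form (2) with weight $w_y$ and pilot $y(V)V/y$. The factor $y(V)/y=1+O(1/(nd))$ does not affect these bounds.

*Condition W3.* Let $Q=\|s\|^2$ and $v=\operatorname{var}Q\asymp d$. For a weight scaled to mean one, put $\chi=(d/v)\operatorname{cov}(\bar w(s),Q)$. By the Cauchy–Schwarz inequality, $\gamma\gtrsim|\chi_2-\chi_1|d^{-1/2}$. It suffices to bound $|\chi_2-\chi_1|$ away from zero.

The difference between $x^H\Delta x$ and $\|x\|^2$ is $O(d^{-1/2})$ in every $L^r$. The vector $(\|x\|^2-d,\,Q-d)/\sqrt d$ has bounded moments and is asymptotically normal along subsequences. Moreover, $\operatorname{cov}(\|x\|^2,Q)$ equals $v$ for plain units and $v/2$ for symmetrized ones. Gaussian integration by parts gives the following values, up to $o(1)$. Here $\pi_y$ is the normal approximation to $P(\|x\|^2>y)$.

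| Weight | $1$ | $\rho/d$ | plain $w_y$ | symmetrized $w_y$ |
|---|---|---|---|---|
| $\chi$ | $0$ | $1$ | $-\pi_y$ | $-\pi_y/2$ |

Since $\pi_{d/2}\to1$, we obtain $|\chi_2-\chi_1|\ge1/2-o(1)$ for every estimator except E5.

For E5, (A.5) gives $\operatorname{ave}(y(V)-\rho_V)_+\gtrsim\sqrt d$. We also have $\operatorname{ave}(\rho_V-d)^2\lesssim d$ w.h.p., because $\operatorname{ave}(\rho_V-\|x\|^2)^2\prec1$. For $y<d$,

$$(y-\rho)_+\le(\rho-d)^2/(d-y).$$

Hence $y(V)\ge d-O(\sqrt d)$ w.h.p. We may restrict the list to such $y$, and for these $\pi_y$ is bounded away from one. □

**Proof of Theorem 3.** Here $n\gtrsim d^{2+\varepsilon}$. Condition on block $0$, so that $G$ is fixed and satisfies (A.2). Put

$$\Lambda=\operatorname{diag}(\kappa_i),\qquad\Gamma=(|G_{ij}|^2),\qquad J_m=\Lambda(\Gamma\Lambda)^{m-1},\qquad\nu=\frac dn+\Big(\frac{d^{2p-1}}{n^p}\Big)^{1/2}.$$

Bounding row sums gives $\|\Gamma-I\|\prec n^{-1/2}$, so $\|J_m-\Lambda^m\|\prec n^{-1/2}$.

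By F1, the $L^r$ norm of a linear form in $X$ or $Y$ is at most a constant times the norm of the form. Applying this twice bounds the $L^r$ norm of a bilinear form in independent $X$ and $Y$ by a constant times its Hilbert–Schmidt norm.

Fix $q\in\{p,p+1\}$ and an entry $(a,c)$ of the average in step (c), before the hermitian part is taken. This entry is multilinear in the $q$ block averages of $X\otimes Y$. Split each average into its mean (A.1) and a centered part. We obtain one term for each set $\mathcal I\subset\{1,\dots,q\}$ of centered positions.

*Case $\mathcal I=\emptyset$.* The term is $G_{ac}[J_q]_{ac}$. On the diagonal it differs from $\kappa_a^q$ by $\prec n^{-1/2}$. Off the diagonal it is $\prec1/n$.

*Case $\mathcal I=\{m\}$, $1<m<q$.* The term is $G_{ac}$ times the centered average of

$$\Big(\sum_i[J_{m-1}]_{ai}[GXG]_{ii}\Big)\Big(\sum_i[GYG]_{ii}[J_{q-m}]_{ic}\Big).$$

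Both linear forms have bounded norm. The term is thus $\prec n^{-1/2}$ on the diagonal and $\prec1/n$ off it.

*Cases $\mathcal I=\{1\}$ and $\mathcal I=\{q\}$.* The first term is the centered average, over block $1$, of

$$[XG]_{ac}\sum_i[GYG]_{ii}[J_{q-1}]_{ic}.$$

Replacing $J_{q-1}$ by $\Lambda^{q-1}$ changes it by $\prec1/n$. The result is $[N_1\Lambda^q]_{ac}$, where $[N_1]_{ac}$ is the centered average of $[XG]_{ac}[GYG]_{cc}/\kappa_c$. In the same way, the second term is $[\Lambda^qN_2]_{ac}$ up to $\prec1/n$, with $N_2$ computed from block $2$. The matrices $N_1$ and $N_2$ have entries $\prec n^{-1/2}$ and *do not depend on $q$*.

*Case $|\mathcal I|=j\ge2$.* Integrating out the other positions leaves a product of $j$ bilinear forms. Each joins the $Y$ at one position of $\mathcal I$ to the independent $X$ at the next, taken cyclically. Their Hilbert–Schmidt norms are as follows.

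- Adjacent positions give $\operatorname{tr}(YGXG)$, with norm $O(d)$.
- Positions separated by $m\ge1$ others give $\sum_{i,i'}[GYG]_{ii}[J_m]_{ii'}[GXG]_{i'i'}$, with norm $O(\sqrt d)$.
- If $1,q\in\mathcal I$, the form that closes the cycle is $[XGY]_{ac}$, with norm $O(\sqrt d)$.
- Otherwise an end position carries the mean (A.1), whose index is forced to equal $a$ or $c$. The closing form is then a product of two bounded linear forms, with norm $O(1)$.

By Hölder's inequality and F2, the term is $\prec d^{q-1/2}n^{-q/2}\le\nu$ if $j=q$. If $j<q$, it is $\prec d^{j-1}n^{-j/2}\le d/n$.

Now put $N=(N_1+N_2^H)/2$ and take hermitian parts. The entries of $N\Lambda^qN^H$ are $\prec d/n$. Hence, for both values of $q$,

$$\hat K_q=(I+N)\Lambda^q(I+N)^H+R_q,$$

where $R_q$ has diagonal entries $\prec n^{-1/2}+\nu$ and off-diagonal entries $\prec\nu$.

The absolute row and column sums of $N$ are $\prec d/\sqrt n$. A Neumann series therefore gives $(I+N)^{-1}=I+N'$, where $N'$ has entries $\prec n^{-1/2}$. Multiplying out shows that $\tilde R_q=(I+N')R_q(I+N')^H$ obeys the same entrywise bounds as $R_q$.

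By hypothesis, $n^{-1/2}+\nu\lesssim d^{-\varepsilon/2}\delta$. The pair $\Lambda^p+\tilde R_p$, $\Lambda^{p+1}+\tilde R_{p+1}$ thus has $\delta/2$-separated diagonal ratios, and Lemma 2 applies. It shows that $\hat K_p>0$ and that the eigenvectors $\tilde g_i$ of this pair have interference $\prec\nu^2/\delta^2$.

The eigenvectors of the original pair are $g_i=\tilde g_i+N'^H\tilde g_i$, and

$$\|N'^H\tilde g_i\|\prec\sqrt{d/n}\,\sum_j|\tilde g_{ij}|\le2\sqrt{d/n}\,|\tilde g_{ii}|.$$

All sources are therefore separated at level $d/n+\nu^2/\delta^2$. □
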